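\documentclass[10pt,journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amsthm,amssymb,cite}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{assm}{Assumption}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ddt}{\frac{d}{dt}}

\title{The Water--Bed Effect in Adaptive Control: Tracking Error versus Control Rate for MRAC, Closed--loop Reference Models and CMRAC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines, up to constant factors, the least $\mathcal L_2$ tracking error that an adaptive architecture can reach when the $\mathcal L_2$ norm of the control rate is at most $R$ on every unit interval, for large $R$. The plant has one input, matched uncertainty and noise--free accessible states. The reference trajectory stays away from the origin, the reference model starts at the plant state, and the initial input is mismatched. On a finite horizon, the least error is $R^{-1}$ for classical model reference adaptive control (MRAC) and $R^{-2}$ for closed--loop reference models, both with scalar gains. On the infinite horizon, under persistent excitation and for generic parameter errors, it is $R^{-1}$ for both. Under the same conditions it is $R^{-2}$ for the class of all gradient laws whose error filter is strictly positive real with a fixed margin. Combined and composite MRAC (CMRAC) reach $R^{-3}$ on every horizon without persistent excitation, and no controller reaches a better order. This proves a quantitative form of the CMRAC conjecture, which we also establish for several inputs and unknown control effectiveness. The infinite--horizon limits come from a water--bed inequality that holds for every gradient law with bounded parameters.
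\end{abstract}

\section{Introduction}

Raising the gain of an adaptive law reduces the tracking error and makes the control input move faster. Since actuators limit this motion, a designer needs to know how small the error can be made for a given control rate, and whether the answer depends on the architecture.

Classical MRAC uses an {\em open--loop reference model} (ORM) \cite{annbook}. A {\em closed--loop reference model} (CRM) is also driven by the model following error \cite{lee97,lav12,ste12}. Gibson, Annaswamy and Lavretsky \cite{gib12,gib13} measured the transients of CRM--adaptive systems by the $\mathcal L_2$ norms of the errors, the parameter derivative and the control rate. They observed that smoother parameters are paid for in the true tracking error, and named this the {\em water--bed effect}. Their evidence consists of upper bounds and simulations, which cannot show that the effect is unavoidable or that one architecture beats another. Related designs aimed at the same trade--off include predictor--based MRAC \cite{lav10} and frequency--limited error dynamics \cite{yuc14}.

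An older approach is {\em combined/composite} MRAC, in which an identification error is used together with the tracking error \cite{dua89,slo89}. The claim that this gives better transients than MRAC is known as the CMRAC conjecture \cite{lav09}. It is recorded as open in \cite{gib12,gib13}, and we know of no later proof. In \cite{gib12} it is also asked whether CMRAC is worth its complexity once CRMs are available.

Transient upper bounds for controllers with additional damping or filtering terms are given in \cite{krs93,dat94,cao08}. Composite laws with memory converge under finite excitation \cite{cho10,cho18}, but those results do not compare architectures at equal control rate. Lower bounds are less common. It is classical that a large gain can slow a gradient estimator \cite{son76,annbook}, and slow convergence from large initial errors is proved in \cite{jen18}. The method of setting a lower bound for one design against an upper bound for another, with control effort included in the cost, was used for backstepping in \cite{fre02}.

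We give matching upper and lower bounds. The results concern noise--free plants with accessible states and matched uncertainty, along reference trajectories on which the regressor stays away from zero. The paper makes three contributions.
\begin{enumerate}
\item[(i)] {\em A water--bed inequality.} Suppose that the reference trajectory is persistently exciting and that the initial parameter error is not parallel to the initial state. Then every law that moves bounded parameters along the regressor has true tracking error $\norm{e^o}_{L_2}\ge c/(1+\norm{\dot\theta}_{L_2})$, whatever error signal drives it.
\item[(ii)] {\em Sharp exponents.} If also the initial input is mismatched, the least error under a large rate budget $R$ is of order $R^{-p}$, with $p$ given in Table \ref{tab}. The third row covers strictly positive real (SPR) error filters of every order.
\item[(iii)] {\em Order--optimality of CMRAC.} With suitably scaled gains, both the combined and the composite scheme reach the exponent $3$. No input with the same mismatched initial value can exceed this exponent. For the composite scheme, this result and the gap to MRAC extend to several inputs, Lipschitz regressors and unknown diagonal control effectiveness.
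\end{enumerate}

\begin{table}[h]
\caption{Exponent $p$ of the least tracking error $R^{-p}$, under the assumptions of Theorem \ref{main}}\label{tab}
\centering
\begin{tabular}{lcc}
Class of controllers & Finite horizon & Infinite horizon\\ \hline
ORM, any gain $\gamma$ & 1 & 1\\
CRM, any gains $\ell,\gamma$ & 2 & 1\\
SPR gradient laws with a fixed margin & 3 & 2\\
CMRAC, combined or composite & 3 & 3\\
All inputs & 3 & 3\\ \hline
\end{tabular}
\end{table}

Section \ref{s:sys} defines the systems and states the main theorem. Section \ref{s:grad} treats arbitrary inputs and gradient laws, and Section \ref{s:cmrac} treats CMRAC. Section \ref{s:com} compares the architectures and describes the scope of the results. Section \ref{s:end} concludes. The longer proofs are in the appendices.

\section{The Adaptive Systems}\label{s:sys}

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\norm f_I$ for the $\mathcal L_2$ norm on an interval $I$, and $\norm f=\norm f_{[0,\infty)}$. A {\em window} is an interval $[t,t+1]$ with $t\ge0$. Transfer functions act with zero initial state.

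The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide positive constants, also written $c$ and $C$. These may depend on the plant, the open--loop reference model, the command, the initial values, a finite horizon $T$, and the margin $\lambda$ defined below. They never depend on $R$, on a tuning gain, or on the choice of error filter.

\subsection{Plant and Performance Measures}

Let $A_m\in\mathbb R^{n\times n}$ be Hurwitz, let $b\neq0$ be known and let $\theta^*$ be unknown. The plant and the ORM are
\begin{align}
\dot x&=A_px+bu, & A_p&=A_m-b\theta^{*T},\label{plant}\\
\dot x_m^o&=A_mx_m^o+br, & x_m^o(0)&=x(0)=x_0.
\end{align}
The {\em true tracking error} $e^o=x-x_m^o$ and the {\em input error} $w=u-\theta^{*T}x-r$ satisfy
\begin{equation}\label{eo}
\dot e^o=A_me^o+bw,\qquad w=b^+(\dot e^o-A_me^o),\qquad b^+=b^T/|b|^2 .
\end{equation}
All controllers start from the same estimate $\theta_0$. We put $\tilde\theta_0=\theta_0-\theta^*$.

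\begin{defn}
Let $R\ge1$. An input is {\em $R$--admissible} if it is locally absolutely continuous, $u(0)=\theta_0^Tx_0+r(0)$, and $\norm{\dot u}_I\le R$ on every window $I$. Its error on the horizon $T\in[1,\infty]$ is $E_T=\norm{e^o}_{[0,T)}$.
\end{defn}

This is the truncated $\mathcal L_2$ measure of $\dot u$ from \cite{gib12}, imposed on each window.

\begin{assm}\label{a1}
The command $r$ is bounded and Lipschitz, and $|x_m^o(t)|\ge2\mu>0$ for all $t\geq0$.
\end{assm}
\begin{assm}\label{a2}
The initial input is mismatched: $w_0=\tilde\theta_0^Tx_0\ne0$.
\end{assm}
\begin{assm}\label{a3}
The vector $\tilde\theta_0$ is not a multiple of $x_0$, and there are $T_0,\alpha>0$ such that $\int_t^{t+T_0}x_m^ox_m^{oT}\,ds\ge\alpha I$ for all $t\ge0$.
\end{assm}

\begin{rem}
The assumptions describe a plant whose parameters change abruptly at $t=0$ during a maneuver. For an example, let $n\ge2$, let $(A_m,b)$ be controllable, and take $x_0=-A_m^{-1}b$ and $r=1+\delta\sum_{j=1}^n\sin jt$ with small $\delta>0$. Then $x_m^o$ stays near $x_0$ and is persistently exciting \cite{boy86}. All three assumptions hold for every $\tilde\theta_0$ outside one hyperplane and one line.
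\end{rem}

\subsection{Gradient Laws}

Every adaptive controller for \eqref{plant} in this paper has the form
\begin{equation}\label{u}
u=\theta^Tx+r,\qquad\theta(0)=\theta_0 .
\end{equation}
Hence $w=\tilde\theta^Tx$, where $\tilde\theta=\theta-\theta^*$. If $|\theta|+|x|\lesssim1$, differentiating \eqref{u} gives
\begin{equation}\label{rate}
\norm{\dot u}_I\lesssim1+\norm{\dot\theta}_I\quad\text{on every window }I.
\end{equation}

\begin{defn}
A {\em gradient law} is any law
\begin{equation}\label{grad}
\dot\theta=-xy
\end{equation}
in which $y$ is a locally integrable scalar signal. It is an {\em SPR law with margin $\lambda>0$} if
\begin{equation}\label{spr}
\dot\xi=F\xi+gw,\qquad\xi(0)=0,\qquad y=g^T\xi,\qquad F+F^T\le-2\lambda I,
\end{equation}
where $g\ne0$ and $\xi$ has any finite dimension. Its {\em error filter} is $H(s)=g^T(sI-F)^{-1}g$.
\end{defn}

By \eqref{eo}, $\xi-gb^+e^o$ can be generated from $e^o$ alone, so every SPR law is implementable. Its solutions exist for all time, because
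\begin{equation}\label{V}
V=|\tilde\theta|^2+|\xi|^2\quad\text{satisfies}\quad\dot V=\xi^T(F+F^T)\xi\le-2\lambda|\xi|^2 .
\end{equation}
Any Lyapunov design $\dot\chi=\bar A\chi+\bar bw$, $y=\bar b^TP\chi$ with $P>0$ and $\bar A^TP+P\bar A\le-2\lambda P$ takes the form \eqref{spr} with $\xi=P^{1/2}\chi$.

The {\em CRM law} of \cite{gib12}, with gains $\ell\ge0$ and $\gamma>0$, is \eqref{grad} with
\begin{equation}\label{crm}
\dot x_m=A_mx_m+br+\ell e,\qquad e=x-x_m,\qquad x_m(0)=x_0,\qquad y=\gamma b^TP_\ell e .
\end{equation}
Here $A_\ell=A_m-\ell I$ and $A_\ell^TP_\ell+P_\ell A_\ell=-I$, and the error obeys $\dot e=A_\ell e+bw$. The {\em ORM law} is the case $\ell=0$. We set
\begin{equation}
k=\frac{\gamma}{(1+\ell)^2},\qquad z=b^TP_0e^o,\qquad\lambda_0=\frac1{2\lambda_{\max}(P_0)} .
\end{equation}
Since $P_\ell\le P_0$, every CRM law is an SPR law with margin $\lambda_0$. So is any law whose $y$ is a sum of such terms. So is the law of \cite{yuc14} with Lyapunov matrix $P_0$, for all values of its gains.

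\subsection{Main Result}

\begin{thm}\label{main}
Let Assumptions \ref{a1}--\ref{a3} hold, and fix $T\in[1,\infty]$ and $\lambda\in(0,\lambda_0]$. For each class in Table \ref{tab} and all sufficiently large $R$,
\[
\inf\{E_T:\ \text{the input is $R$--admissible and is produced by a member of the class}\}\asymp R^{-p},
\]
where $p$ is the entry of the table. The CMRAC class may be either of the families \eqref{comb} and \eqref{comp}. The upper bounds need only Assumption \ref{a1}. Assumption \ref{a3} is needed only for the infinite--horizon lower bounds in the first three rows.
\end{thm}
\begin{proof}
The lower bounds are Theorems \ref{all}, \ref{tcrm}(ii) and \ref{tspr}(i). For the upper bounds, take $k=cR^2$ in Theorem \ref{tcrm}(i), and $\omega=cR^2$ in Theorems \ref{tspr}(ii), \ref{tcomb} and \ref{tcomp}(i), with $c$ small.
\end{proof}

The constants in the upper bounds depend on $\theta^*$ only through a bound on its norm. The gains can therefore be chosen without knowing $\theta^*$.

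\subsection{Preliminaries}

\begin{lem}\label{interp}
Let Assumption \ref{a1} hold and let $u$ be locally absolutely continuous. On every window $I$,
\begin{equation}\label{gn}
\norm w_I^2\lesssim\norm{e^o}_I\left(\norm{e^o}_I+\norm{\dot w}_I\right).
\end{equation}
If $u$ is $R$--admissible and $R\norm{e^o}_I\le\eps\le1$, then
\begin{equation}\label{small}
\norm{\dot w}_I\lesssim R,\qquad\norm w_I+\sup_I|e^o|\lesssim\sqrt\eps .
\end{equation}
\end{lem}

\begin{lem}\label{inv}
Let $G_\ell(s)=(sI-A_\ell)^{-1}b$. For $\ell\ge0$ and $\re s\ge0$,
\begin{equation}\label{sizes}
P_\ell\asymp\frac{I}{1+\ell},\qquad|G_\ell(s)|\asymp\frac1{1+\ell+|s|},\qquad|b^TP_\ell G_\ell(s)|\asymp\frac{|G_\ell(s)|}{1+\ell}.
\end{equation}
Hence $\norm e_{[0,t]}\asymp(1+\ell)\norm{b^TP_\ell e}_{[0,t]}$ and $\norm{e^o}_{[0,t]}\asymp\norm z_{[0,t]}$, uniformly in $t$ and in the input.
\end{lem}
\begin{proof}[Proofs] See Appendix \ref{ap:pre}.\end{proof}

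\section{Limits on Transient Performance}\label{s:grad}

We start with a bound that holds for every input. We then prove the water--bed inequality, and use it and its proof to find the exponents of the ORM, CRM and SPR laws.

\subsection{Bound for Arbitrary Inputs}

\begin{thm}\label{all}
Let Assumptions \ref{a1} and \ref{a2} hold. Every $R$--admissible input has $E_1\gtrsim R^{-3}$.
\end{thm}
\begin{proof}
We may assume $RE_1\le1$. Then \eqref{small} gives $|w(t)-w_0|\le CR\sqrt t$ on $[0,1]$. Put $\tau=c_0R^{-2}$ with $c_0$ small. Since $e^o(t)=\int_0^t\exp(A_m(t-s))bw(s)\,ds$,
\begin{equation}\label{kick}
|e^o(t)|\ge\tfrac12|bw_0|\,t\qquad(0\le t\le\tau).
\end{equation}
Thus $E_1^2\gtrsim\tau^3$.
\end{proof}

\subsection{Water--Bed Effect}

Let $a=|x|^2$, let $\Pi=I-xx^T/a$, and let $\psi=\Pi\tilde\theta$ be the part of the parameter error orthogonal to the regressor. A gradient law has $\Pi\dot\theta=0$. Since $\dot\Pi=-(\Pi\dot xx^T+x\dot x^T\Pi)/a$, we obtain, wherever $x\neq0$,
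\begin{equation}\label{psi}
\dot\psi=-\frac{w\,\Pi\dot x+x\,\dot x^T\psi}{a},\qquad\ddt|\psi|^2=-\frac{2w\,\psi^T\dot x}{a}.
\end{equation}
The signal $y$ does not appear in \eqref{psi}. Whatever the gain, $|\psi|$ can decrease only while the plant receives the wrong input. The next theorem makes this quantitative.

\begin{thm}\label{wb}
Let Assumptions \ref{a1} and \ref{a3} hold, and fix $\tilde\theta_{\max}$. There is $c>0$ such that every solution of \eqref{plant}, \eqref{u} and \eqref{grad} on $[0,\infty)$ with $\sup|\tilde\theta|\le\tilde\theta_{\max}$ satisfies
\begin{equation}\label{wbi}
\norm{e^o}\ge\frac{c}{1+\norm{\dot\theta}} .
\end{equation}
\end{thm}
\begin{proof}See Appendix \ref{ap:wb}.\end{proof}

\begin{rem}
Nothing is assumed about how $y$ is generated. The theorem covers normalized laws, time--varying scalar gains, nonlinear error filters, and any modification of the reference model.
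\end{rem}

\subsection{Comparison of CRM and ORM Laws}

\begin{thm}\label{tcrm}
Let Assumption \ref{a1} hold and consider the CRM law \eqref{crm}.
\begin{enumerate}
\item[(i)] If $k\ge1$, then $E_\infty\lesssim k^{-1/2}$, $\norm{\dot\theta}\lesssim k^{1/2}$, and $u$ is $Ck^{1/2}$--admissible. If $k$ is sufficiently large and $\ell\ge k^{1/2}$, then also $E_T\lesssim k^{-1}$ for each finite $T$.
\item[(ii)] Let Assumption \ref{a2} hold, and let $\ell,\gamma$ be any gains for which $u$ is $R$--admissible. Then $E_1\gtrsim R^{-2}$. If $\ell=0$, then $E_1\gtrsim R^{-1}$. If Assumption \ref{a3} holds, then $E_\infty\gtrsim R^{-1}$ for every $\ell$.
\end{enumerate}
\end{thm}
\begin{proof}See Appendix \ref{ap:crm}.\end{proof}

\begin{cor}\label{pinned}
Under Assumptions \ref{a1} and \ref{a3}, every CRM law with $k\ge1$ has $\norm{e^o}\asymp k^{-1/2}$ and $1+\norm{\dot\theta}\asymp k^{1/2}$.
\end{cor}
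\begin{proof}Combine Theorem \ref{wb} with Theorem \ref{tcrm}(i).\end{proof}

\begin{rem}
Thus \eqref{wbi} is sharp in order. The benefit of a CRM reported in \cite{gib12} is real on each finite horizon, where it doubles the exponent. However, for $\ell\ge k^{1/2}$ we have $E_T^2/E_\infty^2\lesssim1/k$. Almost all of the error energy then arrives after any fixed time, and the total has the same order as with an ORM.
\end{rem}

\subsection{Bound for All SPR Laws}

A richer error filter does better than a single CRM, but only up to a limit. The limit is reached by using the ORM together with one CRM, as in predictor--based MRAC \cite{lav10}:
\begin{equation}\label{two}
y=\omega^2z+\omega^3b^TP_\omega e,\qquad\ell=\omega .
\end{equation}

\begin{thm}\label{tspr}
Let Assumption \ref{a1} hold.
\begin{enumerate}
\item[(i)] Let Assumptions \ref{a2} and \ref{a3} hold and fix $\lambda>0$. Every SPR law with margin $\lambda$ whose input is $R$--admissible has $E_\infty\gtrsim R^{-2}$.
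\item[(ii)] For all sufficiently large $\omega$, the law \eqref{two} has a $C\omega^{1/2}$--admissible input, $E_\infty\lesssim\omega^{-1}$, and $E_T\lesssim\omega^{-3/2}$ for each finite $T$.
\end{enumerate}
\end{thm}
\begin{proof}See Appendix \ref{ap:spr}.\end{proof}

\section{Transient Properties of CMRAC}\label{s:cmrac}

We now show that both classical forms of CMRAC meet the bound of Theorem \ref{all} on the infinite horizon. The architectures and their Lyapunov functions are known. Our contribution is the scaling of their gains by one parameter $\omega$, and the resulting estimates. The subscript $f$ denotes filtering by $\omega/(s+\omega)$.

\subsection{Combined Adaptation}

The scheme of \cite{dua89}, in the form used in \cite{gib12}, couples $\theta$ to a second estimate $\hat\theta$ produced by an identifier. With $e_i=x_i-x$ and $\epsilon_\theta=\theta-\hat\theta$, we take
\begin{equation}\label{comb}
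\begin{aligned}
\dot x_i&=-\omega e_i+(A_m-b\hat\theta^T)x+bu, & x_i(0)&=x_0,\\
\dot\theta&=-\omega^2xz-\omega\epsilon_\theta, & \theta(0)&=\theta_0,\\
\dot{\hat\theta}&=\omega^2x\,b^Te_i+\omega\epsilon_\theta, & \hat\theta(0)&=\theta_0 .
\end{aligned}
\end{equation}
The reference model here is open--loop.

\begin{thm}\label{tcomb}
Let Assumption \ref{a1} hold. For all sufficiently large $\omega$, the system \eqref{plant}, \eqref{u}, \eqref{comb} is bounded uniformly in $\omega$, its input is $C\omega^{1/2}$--admissible, and
\[
E_\infty\lesssim\omega^{-3/2},\qquad\norm{\dot\theta}\lesssim\omega^{1/2}.
\]
\end{thm}
\begin{proof}See Appendix \ref{ap:comb}.\end{proof}

\subsection{Composite Adaptation and the CMRAC Conjecture}

The conjecture in \cite{lav09} concerns plants with several inputs and unknown control effectiveness. We therefore consider
\begin{equation}\label{mimo}
\dot x=A_mx+B\Lambda\left(u-\Theta^{*T}\phi(x,r)\right)+B_rr,\qquad\dot x_m^o=A_mx_m^o+B_rr,\qquad x_m^o(0)=x(0)=x_0,
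\end{equation}
where $\Theta^*$ and $\Lambda$ are unknown.

\begin{assm}\label{a4}
$A_m$ is Hurwitz and $B$ has full column rank. $\Lambda$ is diagonal, with entries in a known compact subinterval of $(0,\infty)$. The regressor $\phi$ is globally Lipschitz, $r$ is bounded and Lipschitz, and $|\phi(x_m^o(t),r(t))|\ge2\mu>0$ for all $t\ge0$.
\end{assm}

The last condition is automatic when $\phi$ has a nonzero constant entry. In this setting we put
\[
w=\Lambda(u-\Theta^{*T}\phi),\qquad z=B^TP_0e^o,\qquad B^+=(B^TB)^{-1}B^T,
\]
so that $\dot e^o=A_me^o+Bw$. Admissible inputs start at $u(0)=\Theta_0^T\phi(x_0,r(0))$. The filtered input error is measurable, since $w_f=B^+\big(\omega(e^o-e^o_f)-A_me^o_f\big)$. The composite law is
\begin{equation}\label{comp}
\begin{gathered}
u=\Theta^T\phi,\qquad m=u_f-\Theta^T\phi_f,\qquad e_Y=w_f-\hat\Lambda m,\\
\dot\Theta=-\omega^2\phi z^T-\omega\phi_fe_Y^T,\qquad\Theta(0)=\Theta_0,\qquad
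\dot{\hat\Lambda}_{jj}=\operatorname{Proj}(\omega m_je_{Y,j}).
\end{gathered}
\end{equation}
This is the law of \cite{slo89,lav09}, except that $\hat\Lambda$ is kept diagonal and positive by projection.

We use three standard properties of the projection operator \cite{pom92}. It keeps each $\hat\Lambda_{jj}$ in a fixed compact subinterval of $(0,\infty)$, in which the estimate starts. It satisfies $|\operatorname{Proj}(v)|\le|v|$. It also satisfies $(\hat\Lambda_{jj}-\Lambda_{jj})(\operatorname{Proj}(v)-v)\le0$.

If $\Lambda$ is known, one holds $\hat\Lambda=\Lambda$. The plant \eqref{plant} is the case $B=B_r=b$, $\Lambda=1$, $\phi=x$, with $u-r$ in place of $u$.

\begin{thm}\label{tcomp}
Let Assumption \ref{a4} hold for the plant \eqref{mimo}.
\begin{enumerate}
\item[(i)] For all sufficiently large $\omega$, the closed loop under \eqref{comp} is bounded uniformly in $\omega$, its input is $C\omega^{1/2}$--admissible, $E_\infty\lesssim\omega^{-3/2}$, and $\norm{\dot\Theta}\lesssim\omega^{1/2}$.
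\item[(ii)] If $w(0)\ne0$, every $R$--admissible input has $E_1\gtrsim R^{-3}$.
\item[(iii)] If $w(0)\ne0$, then classical MRAC, given by $u=\Theta^T\phi$, $\dot\Theta=-\gamma\phi z^T$ and $\Theta(0)=\Theta_0$, has $E_1\gtrsim R^{-1}$ for every $\gamma>0$ that makes its input $R$--admissible.
\end{enumerate}
\end{thm}
\begin{proof}See Appendix \ref{ap:comp}.\end{proof}

\begin{rem}
The CMRAC conjecture was stated qualitatively, and Theorem \ref{tcomp} proves it in the following sense. Suppose $w(0)\neq0$ and fix a large rate budget $R$. Then the error of CMRAC over all time is smaller, by a factor of order at least $R^2$, than the error of MRAC with any scalar gain over $[0,1]$ alone. Persistent excitation is not required.
\end{rem}

\section{Comments on CRM, SPR Laws and CMRAC}\label{s:com}

For both CMRAC schemes $\norm{e^o}(1+\norm{\dot\theta})\lesssim1/\omega$, so they escape \eqref{wbi}. This is possible because neither is a gradient law. In \eqref{comp} the filtered regressor lags the regressor, and in \eqref{comb} one estimate lags the other. The lag gives $\dot\theta$ a component orthogonal to the regressor, which can reduce $\psi$ without an input error.

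Theorem \ref{tspr} shows that a prediction error alone is not enough. The law \eqref{two} uses one, and on finite horizons it has the same exponent as CMRAC. On the infinite horizon it loses a full power of $R$, as does every SPR law with a fixed margin. In the present setting, this answers the question of \cite{gib12}: the added structure of CMRAC achieves what no CRM tuning can.

The results give orders as $R\to\infty$, and do not rank the architectures for a particular moderate $R$. The constants in the lower bounds depend on the trajectory, and the constant in Theorem \ref{tspr}(i) also depends on $\lambda$. The lower bounds for gradient laws do not cover time--varying matrix gains, such as least squares, or matrix gains whose condition number grows with $R$. A projection on $\theta$ is allowed in them only while it is inactive. Finally, the order--optimal laws are fast, and we make no claim about measurement noise, delays or unmodeled dynamics.

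\section{Conclusion}\label{s:end}

Under Assumptions \ref{a1}--\ref{a3}, the water--bed effect is shared by all gradient laws with bounded parameters. Its source is the identity \eqref{psi}, in which the error signal plays no part. At a given control rate, a CRM improves the order of the early tracking error but not the order of the total. General SPR filters improve the total by one power of the rate. Combined and composite adaptation improve it by two powers, which is the most that any input can achieve.

\appendices

\section{Proofs of Lemmas \ref{interp} and \ref{inv}}\label{ap:pre}

\begin{proof}[Proof of Lemma \ref{interp}]
Let $f=b^+e^o$. By \eqref{eo}, $\dot f=w+O(|e^o|)$ and $\ddot f=\dot w+O(|e^o|+|w|)$. The standard interpolation inequality $\norm{\dot f}_I^2\lesssim\norm f_I(\norm f_I+\norm{\ddot f}_I)$ on a unit interval gives
\[
\norm w_I^2\lesssim\norm{e^o}_I\left(\norm{e^o}_I+\norm w_I+\norm{\dot w}_I\right).
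\]
Young's inequality absorbs $\norm w_I$, which proves \eqref{gn}.

Next, $\dot w=\dot u-\dot r-\theta^{*T}\dot x$ and $|\dot x|\lesssim1+|e^o|+|w|$. Hence $\norm{\dot w}_I\lesssim R+\norm w_I$. Substitution in \eqref{gn} gives $\norm w_I^2\lesssim\eps$, and then $\norm{\dot w}_I\lesssim R$. Finally, $\sup_I|e^o|\le\norm{e^o}_I+\norm{\dot e^o}_I\lesssim\sqrt\eps$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{inv}]
The first estimate in \eqref{sizes} follows from
\[
P_\ell=\int_0^\infty\exp(-2\ell t)\exp(A_m^Tt)\exp(A_mt)\,dt .
\]
Write $G=G_\ell(s)$. The second estimate follows from the resolvent bound for the Hurwitz matrix $A_m$ and from $b=(sI-A_\ell)G$.

For the third, the upper bound is immediate. For the lower bound, put
\[
h=G^*P_\ell b=s\,G^*P_\ell G-G^*P_\ell A_\ell G .
\]
The Lyapunov equation gives $\re h\ge\frac12|G|^2$. Since $|P_\ell A_\ell|\lesssim1$, we also have $|s|\,G^*P_\ell G\le|h|+C|G|^2\lesssim|h|$. Therefore
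\[
|h|\gtrsim\frac{1+\ell+|s|}{1+\ell}\,|G|^2\gtrsim\frac{|G|}{1+\ell}.
\]

Thus $G_\ell/(b^TP_\ell G_\ell)$ is analytic and $O(1+\ell)$ in $\re s\ge0$. By Parseval's theorem and causality, a transfer function that is analytic and bounded there has gain at most that bound on every $\mathcal L_2[0,t]$. This gives $\norm e_{[0,t]}\lesssim(1+\ell)\norm{b^TP_\ell e}_{[0,t]}$. The reverse inequality holds pointwise, and the claim for $e^o$ is the case $\ell=0$.
\end{proof}

\section{Proof of Theorem \ref{wb}}\label{ap:wb}

Consider a gradient law with $|\tilde\theta|\le\tilde\theta_{\max}$, on an interval $[0,T)$ where $|e^o|\le\mu$. Constants may now depend on $\tilde\theta_{\max}$. For SPR laws we can take $\tilde\theta_{\max}=|\tilde\theta_0|$, by \eqref{V}. The signals $x$, $\dot x$ and $1/a$ are $O(1)$, we have $|w|+|\psi|\lesssim|\tilde\theta|$, and
\begin{equation}\label{wdot}
\dot w=-ay+\tilde\theta^T\dot x .
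\end{equation}
Define $\eta=\frac1{s+1}y$ and $\vartheta=\tilde\theta+x\eta$. Then
\begin{equation}\label{vt}
\dot\vartheta=(\dot x-x)\eta,\qquad\vartheta(0)=\tilde\theta_0,\qquad\vartheta^Tx=w+a\eta .
\end{equation}
Under Assumption \ref{a3}, fix $\mu_1\in(0,\mu]$ so small that $\sup|e^o|\le\mu_1$ implies $\int_t^{t+T_0}xx^Tds\ge\frac\alpha2I$ for all $t$.

\begin{lem}\label{tail}
Let Assumptions \ref{a1} and \ref{a3} hold. Consider a gradient law with $\sup|\tilde\theta|\le\tilde\theta_{\max}$, $\sup|e^o|\le\mu_1$, $E_\infty\le1$ and $y\in\mathcal L_2$. Then
\begin{equation}\label{pe}
\norm w^2\lesssim E_\infty(1+\norm y),\qquad\norm{\tilde\theta}\lesssim\norm w+\norm\eta ,
\end{equation}
and $\tilde\theta(t)\to0$. Moreover, uniformly in $t_1\ge0$,
\begin{equation}\label{key}
|\psi(t_1)|^2\lesssim|e^o(t_1)|+E_\infty\norm{\tilde\theta}+\int_{t_1}^\infty|\psi|w^2\,dt .
\end{equation}
\end{lem}
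\begin{proof}
By \eqref{vt}, $|\vartheta(s)-\vartheta(t)|\lesssim\norm\eta_{[t,t+T_0]}$ for $s\in[t,t+T_0]$. Excitation then gives
\[
|\vartheta(t)|^2\lesssim\int_t^{t+T_0}\big(\vartheta(t)^Tx(s)\big)^2ds\lesssim\int_t^{t+T_0}(w^2+\eta^2)\,ds .
\]
Integrate over $t\in[0,N]$, where $N$ is an integer. Since $w$ is bounded and $\norm\eta\le\norm y$,
\begin{equation}\label{peN}
\norm{\tilde\theta}_{[0,N]}\lesssim\norm w_{[0,N+T_0]}+\norm\eta\lesssim1+\norm w_{[0,N]}+\norm y .
\end{equation}
Now sum \eqref{gn} over the windows $[j,j+1]\subset[0,N]$. The Cauchy--Schwarz inequality, \eqref{wdot} and \eqref{peN} give
\[
\norm w_{[0,N]}^2\lesssim E_\infty\left(1+\norm y+\norm w_{[0,N]}\right).
\]
Absorb the last term and let $N\to\infty$, here and in \eqref{peN}. This proves \eqref{pe}. Since $\tilde\theta$ and $\dot\theta$ are in $\mathcal L_2$, we have $\tilde\theta\to0$.

Put $q=\psi^T(A_mx+br)/a$. The first identity in \eqref{psi} shows that $|q|+|\dot q|\lesssim|\tilde\theta|$, with no dependence on $y$. The second identity and $\dot x=A_mx+br+bw$ give
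\[
|\psi(t_1)|^2=2\int_{t_1}^\infty wq\,dt+2\int_{t_1}^\infty\frac{\psi^Tb}{a}\,w^2dt .
\]
By \eqref{eo} and integration by parts,
\[
\int_{t_1}^\infty wq\,dt=-q(t_1)b^+e^o(t_1)-\int_{t_1}^\infty\left(\dot q\,b^+e^o+q\,b^+A_me^o\right)dt .
\]
The Cauchy--Schwarz inequality now gives \eqref{key}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{wb}]
We may assume that $\norm{\dot\theta}<\infty$ and that $\eps=E_\infty(1+\norm{\dot\theta})$ is below a small constant. Since $|\dot e^o|\lesssim1+|e^o|$, on each window
\[
\sup_I|e^o|^2\le\norm{e^o}_I^2+2\norm{e^o}_I\norm{\dot e^o}_I\lesssim\eps .
\]
Hence $\sup|e^o|\le\mu_1$ and $\norm\eta\le\norm y\le\norm{\dot\theta}/\mu$, so Lemma \ref{tail} applies. From \eqref{pe}, $\norm w^2\lesssim\eps$ and $E_\infty\norm{\tilde\theta}\lesssim\eps$. Then \eqref{key} with $t_1=0$ gives $|\psi(0)|^2\lesssim\eps$. By Assumption \ref{a3}, $\psi(0)\ne0$.
\end{proof}

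\section{Proof of Theorem \ref{tcrm}}\label{ap:crm}

The following lemma is used here and in Appendices \ref{ap:spr} and \ref{ap:comp}.

\begin{lem}\label{energy}
Let Assumption \ref{a1} hold. Consider an SPR law with margin $\lambda$ and an $R$--admissible input. Let $T\in\{1,\infty\}$ and $RE_T\le\eps$, where $\eps$ is sufficiently small. Put $W=V-|\psi|^2=|\xi|^2+w^2/a$. For finite $t\in[0,T]$,
\begin{equation}\label{W}
\left||\psi(t)|^2-|\psi(0)|^2\right|\le C(1+t)\sqrt\eps,\qquad W(t)\le\exp(-2\lambda t)\frac{w_0^2}{|x_0|^2}+C\sqrt\eps .
\end{equation}
\end{lem}
\begin{proof}
By \eqref{small}, $|e^o|\le\mu$ and $\int_I|w|\,dt\lesssim\sqrt\eps$ on each window in $[0,T]$. By \eqref{psi}, $\ddt|\psi|^2=O(|w|)$. Since $w$ is bounded, \eqref{V} then gives $\dot W\le-2\lambda W+C|w|$. Integrating these two relations proves \eqref{W}.
\end{proof}

For the CRM law, $V=|\tilde\theta|^2+\gamma e^TP_\ell e$ and $\dot V=-\gamma|e|^2$. Lemma \ref{inv} therefore gives, for all gains and all $t$,
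\begin{equation}\label{yk}
\norm y_{[0,t]}^2\asymp k\gamma\norm e_{[0,t]}^2=k\big(V(0)-V(t)\big).
\end{equation}
In particular $\norm y\lesssim k^{1/2}$. The error filter is $H=\gamma b^TP_\ell G_\ell$, so
\begin{equation}\label{Hk}
|H(s)|\asymp\frac{k(1+\ell)}{1+\ell+|s|}\qquad(\re s\ge0).
\end{equation}

\subsection{Upper Bounds}

The function $V$ gives $\norm e\lesssim\gamma^{-1/2}$ and $\sup|e|\lesssim k^{-1/2}$. Also $e^o=e+\ell(sI-A_m)^{-1}e$. Hence $E_\infty+\sup|e^o|\lesssim k^{-1/2}$. For $k\ge1$ it follows that $|x|\lesssim1$ and $\norm{\dot\theta}\lesssim k^{1/2}$. Admissibility follows from \eqref{rate}.

For large $k$ we have $|e^o|\le\mu$. By \eqref{vt}, $|\dot\vartheta|\lesssim|\eta|\lesssim1+|\vartheta|$. Gronwall's inequality shows that $\eta=O(1)$ on $[0,T]$. Since $e^o=(G_0/H)y$,
\[
e^o=K\Big[\eta+\frac y{1+\ell}\Big],\qquad K(s)=\frac{G_0(s)}{H(s)}\,\frac{(1+\ell)(s+1)}{s+2+\ell}.
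\]
By \eqref{sizes} and \eqref{Hk}, $K$ is analytic and $O(1/k)$ in $\re s\ge0$. Thus $E_T\lesssim k^{-1}\big(1+k^{1/2}/(1+\ell)\big)$, which completes part (i).

\subsection{Lower Bounds}

All three claims hold if $RE_1$ exceeds a fixed positive constant. We therefore assume that $\eps=RE_1$ is small. Lemma \ref{energy} and Assumption \ref{a2} give
\begin{equation}\label{diss}
\gamma\norm e_{[0,1]}^2=V(0)-V(1)\ge\big(1-\exp(-2\lambda_0)\big)\frac{w_0^2}{|x_0|^2}-C\sqrt\eps\gtrsim1 .
\end{equation}
By \eqref{wdot} and \eqref{small}, $\norm y_{[0,1]}\lesssim R$. Together with \eqref{yk} and \eqref{diss}, this yields
\begin{equation}\label{kR}
k\lesssim R^2 .
\end{equation}

If $\ell=0$, then $e=e^o$ and $k=\gamma$. So \eqref{diss} and \eqref{kR} give $E_1\gtrsim R^{-1}$.

For general $\ell$, \eqref{eo} shows that $\norm{\frac1{s+1}w}_{[0,1]}\lesssim E_1$. By \eqref{Hk}, $\norm\eta_{[0,1]}\lesssim kE_1$. By \eqref{vt}, it follows that $\norm{\tilde\theta-\tilde\theta_0}_{[0,1]}\lesssim kE_1$. Now
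\[
\tilde\theta_0^Tx_m^o=w-(\tilde\theta-\tilde\theta_0)^Tx-\tilde\theta_0^Te^o .
\]
The left side is a fixed continuous function whose value at $t=0$ is $w_0\neq0$. Taking norms on $[0,1]$ gives $1\lesssim\sqrt\eps+kE_1$. Hence $E_1\gtrsim1/k\gtrsim R^{-2}$.

For the last claim we may assume $RE_\infty\le1$. Then $|x|\lesssim1$ by \eqref{small}, so $\norm{\dot\theta}\lesssim k^{1/2}\lesssim R$. Theorem \ref{wb} gives $E_\infty\gtrsim R^{-1}$. \qed

\section{Proof of Theorem \ref{tspr}}\label{ap:spr}

\subsection{Lower Bound}

Assume that $\eps=R^2E_\infty$ is small. We show that it cannot be below a fixed positive constant. Since $RE_\infty\le\eps$, \eqref{small} gives $\sup|e^o|\lesssim\sqrt\eps$. By \eqref{V}, $\xi\in\mathcal L_2$, and so $y\in\mathcal L_2$. Thus \eqref{kick} and Lemmas \ref{tail} and \ref{energy} all apply. In particular $w,\tilde\theta\in\mathcal L_2$.

{\em Step 1: the error filter.} For $\re s>-\lambda$ and $v=(sI-F)^{-1}g$, we have $\re H(s)\ge(\re s+\lambda)|v|^2>0$. So $\re H$ and $\re(1/H)$ are positive harmonic functions in this half--plane. By Harnack's inequality, their values at $j\nu$ are at least $(2+\nu^2/\lambda^2)^{-1}$ times their values at $0$.

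Also, a positive real function $Z$ satisfies $|\arg Z(s)|\le|\arg s|$ for $\re s>0$ \cite{bru31}. We apply this to $Z(s)=H(s-\lambda)$ at $s=\lambda+j\nu$. With $M=H(0)>0$, these three facts give
\begin{equation}\label{F}
\frac M{1+\nu^2}\lesssim\re H(j\nu),\qquad
\frac{|H(j\nu)|^2}{1+\nu^2}\lesssim M\re H(j\nu),\qquad
\frac{|H(j\nu)|}{\sqrt{1+\nu^2}}\lesssim\re H(j\nu).
\end{equation}
The constants depend only on $\lambda$. For $f\in\mathcal L_2[0,\infty)$ with Fourier transform $\hat f$, define
\[
[f]^2=\int_0^\infty f\,(Hf)\,dt=\frac1{2\pi}\int_{-\infty}^\infty\re H(j\nu)\,|\hat f(\nu)|^2d\nu .
\]
Since $\ddt|\tilde\theta|^2=-2wy$,
\begin{equation}\label{supply}
\int_{t_1}^{t_2}wy\,dt\le\tfrac12V(t_1)\qquad(0\le t_1\le t_2\le\infty).
\end{equation}

{\em Step 2: the rate budget limits $M$.} Let $\tau$ be as in \eqref{kick}, and let $w_\tau=w\mathbf 1_{[0,\tau]}$. By causality and \eqref{supply}, $[w_\tau]\lesssim1$. We can write
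\[
e^o(\tau)=\int_{\mathbb R}\exp(A_m|\tau-t|)\,b\,w_\tau(t)\,dt .
\]
The kernel and its derivative have fixed finite norms in $\mathcal L_2(\mathbb R)$. Parseval's theorem, the Cauchy--Schwarz inequality and the first bound in \eqref{F} give
\[
R^{-4}\lesssim|e^o(\tau)|^2\lesssim\int\frac{|\hat w_\tau|^2}{1+\nu^2}\,d\nu\lesssim\frac1M .
\]
The second bound in \eqref{F} and \eqref{supply} then give
\begin{equation}\label{etaR}
\norm\eta^2\lesssim M[w]^2\lesssim R^4 .
\end{equation}

{\em Step 3: the input error after time $t_1$.} Fix $t_1\ge0$. Put $V_1=V(t_1)$, $\bar w=w\mathbf 1_{[t_1,\infty)}$ and $\zeta=\frac1{s+1}\bar w$. For $t\ge t_1$ we have $y=H\bar w+y_1$, where $y_1=g^T\exp(F(t-t_1))\xi(t_1)$.

Let $f\in\mathcal L_2$ be supported in $[t_1,\infty)$. Apply the passivity of \eqref{spr} to the input $f$, starting from the state $\kappa\xi(t_1)$ at time $t_1$. This gives
\[
[f]^2+\kappa\int fy_1\,dt+\tfrac12\kappa^2V_1\ge0\quad\text{for all }\kappa\in\mathbb R,
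\qquad\text{so}\qquad\Big|\int fy_1\,dt\Big|\le\sqrt{2V_1}\,[f].
\]
With $f=\bar w$ and \eqref{supply}, we get $[\bar w]^2\le\frac12V_1+\sqrt{2V_1}\,[\bar w]$. Hence $[\zeta]^2\le[\bar w]^2\le3V_1$. The third bound in \eqref{F} gives $|\int\zeta\,(H\bar w)\,dt|\lesssim[\bar w]^2$. Using also the case $f=\zeta$, we conclude that $|\int\zeta y\,dt|\lesssim V_1$.

For $t\ge t_1$, \eqref{wdot} gives
\[
\ddt\frac{\zeta w}a=\frac{w^2}a-\zeta y+O(|\zeta||\tilde\theta|),
\]
and $\zeta w$ vanishes at $t_1$ and at infinity. By \eqref{eo},
\[
\zeta(t)=b^+e^o(t)-\exp(t_1-t)\,b^+e^o(t_1)-\int_{t_1}^t\exp(s-t)\,b^+(I+A_m)e^o(s)\,ds .
\]
Since $\tilde\theta$ is bounded, $\int|\zeta||\tilde\theta|\,dt\lesssim E_\infty\norm{\tilde\theta}+|e^o(t_1)|$. Therefore
\begin{equation}\label{wtail}
\int_{t_1}^\infty w^2dt\lesssim V(t_1)+E_\infty\norm{\tilde\theta}+\sqrt\eps .
\end{equation}

{\em Step 4: conclusion.} By \eqref{pe} and \eqref{etaR}, $\norm{\tilde\theta}\lesssim\norm w+R^2$. So \eqref{wtail} with $t_1=0$ gives $\norm w^2\lesssim1+E_\infty\norm w$. Hence $\norm w\lesssim1$ and $E_\infty\norm{\tilde\theta}\lesssim\eps$.

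For $t\ge t_1$ we have $|\psi(t)|^2\le V(t_1)\le|\tilde\theta_0|^2$. Substituting \eqref{wtail} in \eqref{key} now gives
\begin{equation}\label{final}
|\psi(t_1)|^2\le C_1\left(V(t_1)^{3/2}+\sqrt\eps\right)\qquad\text{for every }t_1\ge0 .
\end{equation}

Choose $\delta\in(0,|\psi(0)|)$ with $C_1(2\delta^2)^{3/2}\le\delta^2/2$. Then choose $t_0\geq0$ with $\exp(-2\lambda t_0)\,w_0^2/|x_0|^2\le\delta^2/2$. Neither choice depends on the law or on $R$.

If $\eps$ is below a fixed constant, \eqref{W} gives $|\psi(t_0)|>\delta$ and $W(t)\le\delta^2$ for all $t\ge t_0$. Since $\psi\to0$, there is $t_1>t_0$ with $|\psi(t_1)|=\delta$. At that time $V(t_1)\le2\delta^2$, so \eqref{final} gives $\delta^2/2\le C_1\sqrt\eps$. In every case $\eps\gtrsim1$, which proves part (i).

\subsection{Upper Bound}

For \eqref{two}, $V=|\tilde\theta|^2+\omega^2e^{oT}P_0e^o+\omega^3e^TP_\omega e$ has $\dot V=-\omega^2|e^o|^2-\omega^3|e|^2$. Hence
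\[
E_\infty+\sup|e^o|+\sup|e|\lesssim\omega^{-1},\qquad\norm e\lesssim\omega^{-3/2},
\]
and $a\ge\mu^2$ for large $\omega$. Fix a window $I$. By \eqref{wdot}, $\dot w=-\omega^2az+f$ with $\norm f_I\lesssim\omega^{1/2}$.

Multiply $w=b^+\dot e+O(\omega|e|)$ by $w$ and integrate by parts on $I$. With Young's inequality, this gives
\[
\norm w_I^2\lesssim\omega^{-1}+\omega^{-3/2}\norm{\dot w}_I\lesssim\omega^{-1}+\omega^{1/2}\norm z_I .
\]
Next integrate $\ddt(zw)=-\omega^2az^2+zf+\dot zw$ over $I$. Since $|\dot z|\lesssim|w|+|e^o|$, we obtain
\[
\omega^2\norm z_I^2\lesssim\omega^{-1}+\omega^{1/2}\norm z_I .
\]
Thus $\norm z_I\lesssim\omega^{-3/2}$ and $\norm{\dot\theta}_I\lesssim\omega^{1/2}$ on every window. Part (ii) follows from \eqref{rate} and Lemma \ref{inv}. \qed

\section{Proof of Theorem \ref{tcomb}}\label{ap:comb}

Let $\bar\theta=\hat\theta-\theta^*$, so that $\dot e_i=-\omega e_i-b\bar\theta^Tx$. The function
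\[
V=\omega^2\left(e^{oT}P_0e^o+|e_i|^2\right)+|\tilde\theta|^2+|\bar\theta|^2
\]
satisfies $V(0)=2|\tilde\theta_0|^2$ and
\[
\dot V=-\omega^2|e^o|^2-2\omega^3|e_i|^2-2\omega|\epsilon_\theta|^2 .
\]
Hence the solution is global, the signals $\theta,\hat\theta,x,x_i,\dot x,w$ are $O(1)$, and
\[
\sup|e^o|+\norm{e^o}\lesssim\omega^{-1},\qquad\norm{e_i}\lesssim\omega^{-3/2},\qquad\norm{\epsilon_\theta}\lesssim\omega^{-1/2}.
\]
In particular $a\ge\mu^2$ for large $\omega$. It remains to gain a factor $\omega^{-1/2}$ in the bound on $\norm{e^o}$.

Since $w=\bar\theta^Tx+\epsilon_\theta^Tx$, we have $w_f=-\omega b^+e_i+(\epsilon_\theta^Tx)_f$. So $\norm{w_f}\lesssim\omega^{-1/2}$. Put $\Sigma=b^TP_0b$ and $\zeta=z-\Sigma w_f/\omega$. Then $\zeta\in\mathcal L_2$ and
\[
\dot\zeta=\Sigma w_f+b^TP_0A_me^o,\qquad\norm{\dot\zeta}\lesssim\omega^{-1/2},\qquad\sup|\zeta|\lesssim\omega^{-1}.
\]
Subtracting the two update laws gives $\dot\epsilon_\theta=-\omega^2x\zeta+d$, where
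\[
d=-\omega\Sigma xw_f-\omega^2x\,b^Te_i-2\omega\epsilon_\theta,\qquad\norm d\lesssim\omega^{1/2}.
\]
Therefore
\[
\ddt\left(\zeta x^T\epsilon_\theta\right)=-\omega^2a\zeta^2+\zeta\left(x^Td+\dot x^T\epsilon_\theta\right)+\dot\zeta\,x^T\epsilon_\theta .
\]
Integration gives $\omega^2\norm\zeta^2\lesssim\omega^{-1}+\omega^{1/2}\norm\zeta$. Thus $\norm\zeta\lesssim\omega^{-3/2}$, and so $\norm z\lesssim\omega^{-3/2}$.

Lemma \ref{inv} now gives $E_\infty\lesssim\omega^{-3/2}$. The update law gives $\norm{\dot\theta}\lesssim\omega^{1/2}$, and \eqref{rate} gives admissibility. \qed

\section{Proof of Theorem \ref{tcomp}}\label{ap:comp}

We first extend the two preliminary lemmas. Lemma \ref{interp} holds for \eqref{mimo} with $B^+$ in place of $b^+$, because $\dot w=\Lambda(\dot u-\Theta^{*T}\dot\phi)$ and $|\dot\phi|\lesssim1+|\dot x|$.

Next let $G=(sI-A_m)^{-1}B$. The proof of Lemma \ref{inv}, with $\ell=0$ and $b=Bv$, gives $|v^*B^TP_0G(s)v|\gtrsim|G(s)v|>0$, uniformly over complex unit vectors $v$ and $\re s\ge0$. So $B^TP_0G$ is invertible in this half--plane, and $G(B^TP_0G)^{-1}$ is analytic and bounded there. Hence
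\begin{equation}\label{ez}
\norm{e^o}_{[0,t]}\lesssim\norm z_{[0,t]}\quad\text{for all }t.
\end{equation}

\subsection{The Composite Law}

Put $\tilde\Theta=\Theta-\Theta^*$ and $\tilde\Lambda=\hat\Lambda-\Lambda$. Then $w=\Lambda\tilde\Theta^T\phi$ and $e_Y=\Lambda\tilde\Theta^T\phi_f-\tilde\Lambda m$. It follows that
\[
V=\omega^2e^{oT}P_0e^o+|\tilde\Theta\Lambda^{1/2}|^2+|\tilde\Lambda|^2
\quad\text{satisfies}\quad\dot V\le-\omega^2|e^o|^2-2\omega|e_Y|^2 .
\]
Hence the solution is global, $\sup|e^o|+\norm{e^o}\lesssim\omega^{-1}$, and $\norm{e_Y}\lesssim\omega^{-1/2}$. The signals $\Theta,\phi,\dot\phi,\phi_f,m$ are $O(1)$. Define
\[
h=|e_Y|+|e^o_f|+\exp(-\omega t).
\]
Then $\norm h^2\lesssim\omega^{-1}$ and $|z_f|\lesssim\min\{h,\omega^{-1}\}$.

Let $\sigma=\phi^T\phi_f$. Since $|\phi-\phi_f|\lesssim\exp(-\omega t)+\omega^{-1}$, for large $\omega$ we have
\begin{equation}\label{sig}
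\sigma\ge\tfrac12\mu^2-Ch,\qquad|\dot\sigma|+|\dot{\hat\Lambda}|\lesssim1+\omega h .
\end{equation}

Because $u=\Theta^T\phi$, we have $\dot m=-\omega m-\dot\Theta^T\phi_f$. Also $\dot e^o_f=A_me^o_f+Bw_f$. Put $v=\hat\Lambda m=w_f-e_Y$ and $\Sigma=B^TP_0B>0$. Using $|\dot{\hat\Lambda}|\lesssim\omega|e_Y|$, we obtain
\begin{equation}\label{vz}
\dot v=-\omega v+\omega^2\sigma\hat\Lambda z+O(\omega h),\qquad
\dot z_f=\Sigma v+O(h),\qquad z=z_f+\dot z_f/\omega .
\end{equation}

Introduce the indefinite function
\[
Q=z_f^Tv-\frac\omega2z_f^TSz_f,\qquad S=\sigma\hat\Lambda-\Sigma^{-1}=S^T .
\]
It satisfies $|Q|\lesssim\omega^{-1}$. Differentiate $Q$ using \eqref{vz}. The two terms $\pm\omega\sigma z_f^T\hat\Lambda\dot z_f$ cancel, and $\omega z_f^T(\Sigma^{-1}\dot z_f-v)=O(\omega|z_f|h)$. This leaves
\[
\dot Q=v^T\Sigma v+\omega^2\sigma z_f^T\hat\Lambda z_f-\frac\omega2z_f^T\dot Sz_f+O\big((|v|+\omega|z_f|)h\big).
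\]
By \eqref{sig} and the bound on $z_f$, we have $|z_f||\dot S|\lesssim h$ and
\[
\omega^2\sigma z_f^T\hat\Lambda z_f\ge c\,\omega^2|z_f|^2-C\omega|z_f|h .
\]
Young's inequality now gives
\[
\dot Q\ge c\left(|v|^2+\omega^2|z_f|^2\right)-Ch^2 .
\]
Integration yields $\norm v^2+\omega^2\norm{z_f}^2\lesssim\omega^{-1}$. By \eqref{vz}, $\norm z\lesssim\omega^{-3/2}$, and \eqref{ez} gives $E_\infty\lesssim\omega^{-3/2}$.

Finally, $\norm{\dot\Theta}\lesssim\omega^2\norm z+\omega\norm{e_Y}\lesssim\omega^{1/2}$ and $|\dot u|\lesssim1+|\dot\Theta|$. This proves part (i).

\subsection{Lower Bounds}

The proof of Theorem \ref{all}, with $Bw(0)\ne0$ in place of $bw_0$, proves part (ii).

For part (iii) we may assume that $\eps=RE_1$ is small. The function $V=\gamma e^{oT}P_0e^o+|\tilde\Theta\Lambda^{1/2}|^2$ has $\dot V=-\gamma|e^o|^2$, so $\tilde\Theta=O(1)$. By \eqref{small}, on $[0,1]$ we have $a=|\phi|^2\ge\mu^2$, and $\phi,\dot\phi,w$ are $O(1)$.

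Put $\psi=(I-\phi\phi^T/a)\tilde\Theta\Lambda^{1/2}$. The calculation that gave \eqref{psi} now gives
\[
\ddt|\psi|^2=-\frac2a\,\dot\phi^T\psi\Lambda^{-1/2}w=O(|w|).
\]
Hence
\[
W=V-|\psi|^2=\gamma e^{oT}P_0e^o+\frac{w^T\Lambda^{-1}w}a
\quad\text{satisfies}\quad\dot W\le-2\lambda_0W+C|w| .
\]
Here $W(0)>0$ does not depend on $\gamma$, and $\int_0^1|w|\,dt\lesssim\sqrt\eps$. As in \eqref{diss}, it follows that $\gamma E_1^2=V(0)-V(1)\gtrsim1$.

On the other hand, $\dot w=-\gamma a\Lambda z+\Lambda\tilde\Theta^T\dot\phi$. So \eqref{ez} and \eqref{small} give $\gamma E_1\lesssim\gamma\norm z_{[0,1]}\lesssim R$. Therefore $RE_1\gtrsim\gamma E_1^2\gtrsim1$. \qed

\end{document}
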